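\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Co}{\mathit{Co}}
\newcommand{\ACo}{\mathit{ACo}}

\title{From heterogeneous players to conformists and rebels:\\ a proof without cases for binary-choice network games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, S\'anchez and Zhang (2026) showed that a binary-choice game on a finite undirected network, in which each player has her own payoff matrix, is equivalent to a game of conformists, rebels and stubborn agents. Their construction distinguishes four cases. We first prove the theorem in full, ties included, with one rule and one identity. The proof does not round thresholds or compare them with one half, and it uses only the monotonicity of the sign function. We then recover their sufficient conditions for a pure strategy Nash equilibrium. Finally, we consider best response dynamics in which each neighbor is observed independently with probability strictly between zero and one. A single spanning-tree argument replaces their case analysis of convergence and shows exactly when the stationary distribution is unique.

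\medskip
\noindent\textbf{Keywords:} Network games, Threshold rules, Stubborn agents, Limited information\\
\textbf{JEL:} C72, C73, D85
\end{abstract}

\section{Introduction}

\subsection{Research background}

When people on a network choose between two actions, some want to match their neighbors, some want to differ from them, and some have already made up their minds. Even people with the same motive disagree about how many neighbors it takes to justify a switch. Threshold models describe this variety by giving every individual her own switching point \citep{granovetter,ramazi}.

\citet{csz}, henceforth CSZ, showed that these switching points can be absorbed into the network. Once suitable stubborn neighbors are attached, every player who is not stubborn follows either her local majority or her local minority. This equivalence is the key result of their paper (their Theorem 1). It lets them carry conclusions about three player types over to arbitrary payoff matrices.

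Their proof asks whether a player's switching point is an integer and, separately, on which side of half her degree it lies. It prescribes a number of stubborn neighbors for each of the four outcomes and leaves the four verifications to the reader.

\subsection{Our contribution}

We prove the equivalence theorem without these distinctions (Theorem~\ref{th:main}). A player of degree $n_i$ can have $0,1,\dots,n_i$ neighbors who play $0$. Each of these possible counts casts one fixed ballot: for $0$ if it lies above her switching point, and for $1$ if it lies below. A count equal to the switching point abstains. The majority margin then becomes a sum in which no two terms have opposite signs, and one term is exactly the sign we need. The same identity covers coordinators, anti-coordinators and ties.

We next derive the equilibrium existence conditions of CSZ, their Theorem 2 and Corollary 1, from one count of edges (Theorem~\ref{th:pne}). This step uses known ideas and shows the reduction at work.

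We also shorten the proof of their convergence result under limited information, their Corollary 4 (Theorem~\ref{th:limited}). CSZ treat four separate obstructions to equilibrium and build update paths for them over several pages. We never need to know which obstruction is present. Within a connected group of non-stubborn players, a recurrent class with more than one state turns out to be reachable from every state.

Apart from the textbook facts on finite Markov chains used for Theorem~\ref{th:limited}, the proofs invoke no earlier results.

\subsection{Related literature}

The statement of Theorem~\ref{th:main}, and the plan of proving it by attaching stubborn neighbors, are due to CSZ. Turning a threshold into a majority by adding fixed ballots is an older idea. It appears in the $n+1$ phantom voters of \citet{moulin}. The closest network construction is the symmetric expansion of \citet{ado}, who attach $n_i+1$ three-node gadgets to a node of degree $n_i$. They break ties in favor of a fixed action, and their expanded nodes have odd degree. Such nodes are never indifferent, whereas the equivalence of CSZ must preserve indifference. \citet{hc} also remark that majority agents can simulate threshold agents. Our ballots are phantom voters in this tradition. What we add is the abstention at the threshold and identity~\eqref{eq:key}, which verifies all situations at once.

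The proof of Theorem~\ref{th:pne} freezes one group of players and optimizes a potential \citep{ms} over the other. This method is used by \citet{zhang}, \citet{arditti} and CSZ, and by \citet{pei} for more than two strategies.

For Theorem~\ref{th:limited} we borrow from CSZ the device of passing a strategy along players who each observe a single neighbor. Related results on long-run behavior are known for signed voter models \citep{amm,li}. Our simplification is to start this propagation at a player on whom two recurrent states disagree.

\subsection{Paper structure}

Section~\ref{sec:model} sets out the two games and the equivalence theorem. Section~\ref{sec:pne} concerns equilibrium existence, Section~\ref{sec:limited} limited information, and Section~\ref{sec:disc} the scope of the arguments. The Appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Games with heterogeneous payoffs}

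The players are the nodes of a finite simple undirected graph. Player $i$ has neighbor set $N_i$ and degree $n_i$, and chooses $x_i\in\{0,1\}$. From each neighbor she collects a payoff given by her own real matrix
\[
\bordermatrix{ & 0 & 1\cr 0 & a_i & b_i\cr 1 & c_i & d_i\cr},
\]
whose rows correspond to her strategies. CSZ call this an \emph{HP game}.

Put $\delta_i=a_i-b_i-c_i+d_i$. When $\delta_i\ne0$, put $\tau_i=(d_i-b_i)/\delta_i$ and $\theta_i=\tau_in_i$. If $k$ neighbors of $i$ play $0$, her \emph{gain} from choosing $0$ rather than $1$ is then
\begin{equation}\label{eq:gain}
(a_i-c_i)k+(b_i-d_i)(n_i-k)=\delta_i(k-\theta_i).
\end{equation}
The sign of the gain determines her set of best responses.

A player with $0<\tau_i<1$ is a \emph{coordinator} if $\delta_i>0$ and an \emph{anti-coordinator} if $\delta_i<0$. These two groups are denoted by $\Co$ and $\ACo$, and we call their members \emph{flexible}. Every other player has a weakly dominant strategy. As in CSZ, she is called \emph{stubborn} and is held at such a strategy. We write $S_a$ for the set of stubborn agents who play $a$.

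A profile is a \emph{pure strategy Nash equilibrium} (PNE) if everyone plays a best response. In the \emph{best response dynamics}, an active player switches exactly when switching strictly raises her payoff.

\subsection{Games with three types of players}

In a \emph{CRS game}, a \emph{conformist} earns one unit for each neighbor who agrees with her, a \emph{rebel} earns one unit for each neighbor who disagrees, and a stubborn agent has a fixed strategy and payoff zero. Define the \emph{margin} at $i$ by
\[
m_i=\#\{\text{neighbors of $i$ playing }0\}-\#\{\text{neighbors of $i$ playing }1\}.
\]
The gain from choosing $0$ is $m_i$ for a conformist and $-m_i$ for a rebel.

An HP game and a CRS game are \emph{equivalent} if coordinators can be matched bijectively with conformists, and anti-coordinators with rebels, so that matched players have the same best responses at every common profile of the flexible players. Equivalent games thus have the same PNE on the flexible players. By induction on time, they also have the same trajectory from any common initial profile under any common order of activation.

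\begin{theorem}[CSZ, Theorem 1]\label{th:main}
Every HP game is equivalent to a CRS game whose network is obtained by attaching new stubborn neighbors to the coordinators and anti-coordinators.
\end{theorem}

The proof is in Appendix~S1A, and Table~\ref{tab:example} illustrates it. In both rows the margin has the sign of $k-\theta_i$. In the first row, the abstention preserves the tie at $k=1$.

\begin{table}[ht]
\centering
\caption{The construction for a player of degree $4$. Each ballot is a new stubborn neighbor, and $k$ counts the original neighbors who play $0$.}\label{tab:example}
\medskip
\begin{tabular}{l ccccc c rrrrr}
\toprule
 & \multicolumn{5}{c}{Ballot of count $\ell$} & & \multicolumn{5}{c}{Margin at $k$}\\
 & 0&1&2&3&4 & & 0&1&2&3&4\\
\midrule
$\theta_i=1$   & 1&none&0&0&0 & & $-2$&$0$&$2$&$4$&$6$\\
$\theta_i=2.7$ & 1&1&1&0&0    & & $-5$&$-3$&$-1$&$1$&$3$\\
\bottomrule
\end{tabular}
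\end{table}

\section{Pure strategy Nash equilibrium}\label{sec:pne}

The reduction gives both groups a common yardstick, the number of edges whose ends agree. Conformists want to raise it and rebels want to lower it. Either group can therefore settle down once the other is frozen. Each condition below supplies a group that is content to stay frozen.

\begin{theorem}[CSZ, Theorem 2 and Corollary 1]\label{th:pne}
Each of the following conditions guarantees that an HP game has a PNE.
\begin{enumerate}
\item[(i)] No coordinator is adjacent to an anti-coordinator.
\item[(ii)] Either $|N_i\cap(\Co\cup S_0)|\ge\theta_i$ for all $i\in\Co$, or $|N_i\cap(\Co\cup S_1)|\ge n_i-\theta_i$ for all $i\in\Co$.
\item[(iii)] The set $\ACo$ splits into parts $B_0$ and $B_1$ with $|N_i\cap(B_1\cup S_1)|\ge n_i-\theta_i$ for all $i\in B_0$, and $|N_i\cap(B_0\cup S_0)|\ge\theta_i$ for all $i\in B_1$.
\end{enumerate}
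\end{theorem}

The proof is in Appendix~S1B. Taking $\theta_i=n_i/2$ gives the statement for CRS games.

\section{Limited information}\label{sec:limited}

Suppose now that an active player $i$ observes each neighbor $j$ with probability $q_{ij}\in(0,1)$, all observations being independent. She best responds to the neighbors she observes. She keeps her strategy when indifferent, and in particular when she observes nobody.

The set of active players is drawn afresh at each step, independently of everything else, from a fixed distribution under which every flexible player has a positive chance of being active. This includes both random asynchronous updating and synchronous updating.

An \emph{L-PNE} is a profile at which each player's strategy is a best response to every subset of her neighbors. Since $0<\tau_i<1$, a coordinator who observes one neighbor strictly prefers to copy that neighbor, and an anti-coordinator strictly prefers the opposite strategy. Payoffs add over neighbors, so the L-PNE are exactly the solutions of
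\begin{equation}\label{eq:local}
x_i=x_j\quad(i\in\Co,\ j\in N_i),\qquad\quad x_i\ne x_j\quad(i\in\ACo,\ j\in N_i).
\end{equation}
For the same reason, these are exactly the absorbing states of the dynamics.

A \emph{block} is a connected component of the graph induced on the flexible players. Call a block \emph{solvable} if its members can be given strategies that satisfy their constraints in~\eqref{eq:local}. An L-PNE exists if and only if all blocks are solvable.

The existence criterion of CSZ (their Theorem 5) can be read off from~\eqref{eq:local}. A block containing both types has an edge with contradictory constraints. A block of coordinators is solvable exactly when its stubborn neighbors all agree. A block of anti-coordinators is solvable exactly when it has a proper two-coloring in which each member differs from her stubborn neighbors.

\begin{theorem}[cf.\ CSZ, Corollary 4]\label{th:limited}
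For every HP game and every initial profile of the flexible players, the dynamics above have the following properties.
\begin{enumerate}
\item[(i)] The distribution of the profile converges to a stationary distribution.
\item[(ii)] If an L-PNE exists, then with probability one the dynamics stop at an L-PNE after finitely many steps.
\item[(iii)] The stationary distribution is unique if and only if every solvable block has a stubborn neighbor. In that case there is at most one L-PNE.
\end{enumerate}
\end{theorem}

The proof is in Appendix~S1C. The condition in (iii) holds whenever every block has a stubborn neighbor, as CSZ assume when they prove uniqueness of the L-PNE. In particular, it holds on any connected network with at least one stubborn agent. It fails if, for example, two adjacent coordinators have no other neighbors.

\section{Discussion}\label{sec:disc}

\subsection{Concluding remarks}

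Our construction explains where the four cases of CSZ come from. It gives a flexible player $n_i-\lfloor\theta_i\rfloor$ new neighbors who play $0$ and $\lceil\theta_i\rceil$ who play $1$. Cancelling opposite pairs leaves a signed surplus of $n_i-\lfloor\theta_i\rfloor-\lceil\theta_i\rceil$. Splitting according to the sign of this number, and according to whether floor and ceiling coincide, gives their four formulas. The theorem does not require the cancellation.

\subsection{Extensions: general threshold rules}

The proof of Theorem~\ref{th:main} uses one property of player $i$: for some real number $\theta_i$, the sign of her gain is $\sgn(k-\theta_i)$ for all $k$, or is $-\sgn(k-\theta_i)$ for all $k$. It therefore applies unchanged to nonlinear payoffs with this property, and to directed networks in which $N_i$ is the set of players who affect $i$. It also allows $\theta_i$ to lie outside $(0,n_i)$. For instance, a player with $\tau_i\in\{0,1\}$ can be represented exactly, ties included, without being held at her weakly dominant strategy.

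\subsection{Limitations}

We attach up to $n_i+1$ agents to player $i$, generally more than CSZ do; the cancellation above recovers their numbers. The equivalence concerns fully observed neighborhoods, which is why Theorem~\ref{th:limited} is proved directly on the HP game. We do not treat games with more than two strategies, or the results of CSZ on random graphs and mean-field approximation.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\section{Theoretical analysis}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Make the coordinators conformists and the anti-coordinators rebels, and keep all edges and stubborn agents. For each flexible player $i$ and each $\ell\in\{0,\dots,n_i\}\setminus\{\theta_i\}$, attach to $i$ alone a new stubborn agent, who plays $0$ if $\ell>\theta_i$ and $1$ if $\ell<\theta_i$.

Suppose that $k$ original neighbors of $i$ play $0$. The original neighbors contribute $k-(n_i-k)=\sum_{\ell=0}^{n_i}\sgn(k-\ell)$ to her margin, because $k$ values of $\ell$ lie below $k$ and $n_i-k$ lie above it. (Here $\sgn 0=0$.) Adding the new neighbors gives
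\begin{equation}\label{eq:key}
m_i=\sum_{\ell=0}^{n_i}\bigl[\sgn(k-\ell)-\sgn(\theta_i-\ell)\bigr].
\end{equation}
Since $\sgn$ is nondecreasing, every term is zero or has the sign of $k-\theta_i$. The term $\ell=k$ equals $\sgn(k-\theta_i)$. Hence $\sgn m_i=\sgn(k-\theta_i)$.

Her new gain, $\sgn(\delta_i)\,m_i$, thus has the same sign as her old gain, $\delta_i(k-\theta_i)$. So her best responses are the same in the two games.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pne}}

\begin{proof}
In the CRS game of Theorem~\ref{th:main}, let $M$ count the edges whose ends play the same strategy. When a conformist switches, her payoff changes by the change in $M$. When a rebel switches, her payoff changes by minus the change in $M$. Thus, with the anti-coordinators fixed, maximizing $M$ makes all coordinators best respond. With the coordinators fixed, minimizing $M$ makes all anti-coordinators best respond.

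It therefore suffices to give one group strategies that are best responses whatever the other group does. Under (i), maximize $M$ over the coordinators with the anti-coordinators fixed arbitrarily; no coordinator's payoff depends on that arbitrary choice. Under (ii), give all coordinators $0$ or all coordinators $1$, according to which alternative holds. Under (iii), give the members of $B_a$ strategy $a$. By~\eqref{eq:gain}, the inequalities in (ii) and (iii) ensure that these strategies are best responses however the other group plays.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limited}}

We use the following facts about finite Markov chains \citep[Chapter 1]{norris}. The chain almost surely enters a recurrent class, that is, a closed communicating class. Its stationary distribution is unique exactly when there is only one such class. If every state has a positive probability of staying put, the distribution of the chain converges to a stationary distribution from every initial state.

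\begin{proof}
With positive probability nobody observes anything, and the profile stays put. This gives (i).

The strategies within a block form a Markov chain of their own, whose absorbing states are the solutions of its constraints in~\eqref{eq:local}. Any possible step of one block can occur while all other players observe nothing. Hence the recurrent classes of the whole chain are the products of the recurrent classes of the blocks.

Fix a block, a member $r$, and a spanning tree of the block rooted at $r$. In a \emph{sweep from $r$}, the other members update one at a time, parents before children, each observing only her parent. A sweep has positive probability, since any other active players may observe nothing. Each updating member copies or opposes her parent, according to her type. So the final state of the block depends only on the strategy $a$ of $r$; call it $y^a$. This has two consequences.

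\begin{enumerate}
\item[(a)] \emph{A recurrent class $K$ with more than one state is the block's only recurrent class.} Choose a member $r$ on whom two states of $K$ disagree. Sweeping from $r$ in these two states shows that $K$ contains both $y^0$ and $y^1$. Every state leads to one of these, and hence to $K$.

\item[(b)] \emph{A block with a stubborn neighbor has only one recurrent class.} Choose $r$ adjacent to a stubborn agent, let $r$ update while observing only that agent, and then sweep from $r$. This leads from every state to one and the same state.
\end{enumerate}

If an L-PNE exists, every block has an absorbing state. By (a), all recurrent classes are then single states. The chain almost surely enters one of them, which gives (ii).

An unsolvable block has no absorbing state, so by (a) it has one recurrent class. A solvable block with a stubborn neighbor has one by (b). A solvable block without a stubborn neighbor has at least two, because exchanging $0$ and $1$ in a solution gives another solution. This proves the criterion in (iii). Finally, distinct L-PNE are distinct recurrent classes, so under that criterion there is at most one.
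\end{proof}

\end{document}
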